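\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\Zm}{\mathbb{Z}_m}

\begin{document}
\title{Private Pliable Index Coding with Circular Side Information, Many Requests and Bounded Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Pliable Index CODing (PICOD), each user must decode $t$ new messages, chosen by the sender, while every other message stays hidden from it. Liu and Tuninetti studied the case of $m$ messages on a circle, users who know $s$ consecutive messages, and $t=1$. With one user for each such interval and $s<m/2$, they showed that scalar linear codes need about $m/(2s)$ transmissions. They asked whether other codes can do better.

This paper treats any $t$ and lets a user learn a fraction $\epsilon\le 1/2$ of each undesired message. Assume $s\ge2$, $m\ge20st$ and vanishing error probability. If $\epsilon<1/s$, every code needs $\Omega(m/s)$ transmissions. If $\epsilon\ge1/s$, the optimal length is
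\[
t+\Theta\bigg(\frac ts+\sqrt t+\sqrt{\frac{t\log\log(4t)}{s\epsilon}}\bigg),
\]
with absolute constants. The converse holds for arbitrary codes, and it is matched by zero-error binary vector linear codes.
\end{abstract}

\section{Introduction}

\paragraph{Pliable Index Coding (PICOD)}
In index coding~\cite{BBJK}, a sender broadcasts to users who know some messages and demand others. In PICOD~\cite{BF}, a user accepts any $t$ messages that it does not have, so the sender chooses the demands along with the code. This freedom can shorten the code greatly. When the side information sets are arcs of a circle and $t=1$, two transmissions suffice~\cite{LTtight}.

\paragraph{Private PICOD}
Private index coding~\cite{Nar} forbids a user to learn messages that it did not request. Sasi and Rajan~\cite{SR} gave PICOD schemes in which each user knows $s$ consecutive messages out of $m$ and decodes exactly one more.

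The closest work to ours is by Liu and Tuninetti~\cite{LT}. They defined the private problem for any $t$, with a leakage tolerance $\epsilon$, and analyzed $t=1$. When $2\le s<m/2$ and all $m$ shifts are present, they proved that scalar linear codes need $\lceil\lfloor m/s\rfloor/2\rceil$ transmissions, and that one more is enough. They left open whether their codes are optimal among all codes.

Later papers treat decentralized versions~\cite{LTdec,LTlin,Pad}. Partial leakage has been studied in private information retrieval~\cite{GZT} and in index coding with an eavesdropper~\cite{Leak}. We know of no published tradeoff between length, leakage and number of requests for the model of~\cite{LT}.

\paragraph{Contributions and Paper Organization}
For $m\ge20st$ and $1/s\le\epsilon\le1/2$, we determine up to a constant factor how many transmissions beyond $t$ are needed. The answer does not grow with $m$, and it contains a $\log\log t$ term that no code can avoid. We also show that the condition $\epsilon\ge1/s$ cannot be relaxed.

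Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the result. Section~\ref{sec:proof} proves it from four propositions, whose proofs are in the appendices. Section~\ref{sec:concl} lists what remains open.

\section{System Model}\label{sec:model}

There are $m$ independent uniform messages $w_j$, $j\in\Zm$, of $\kappa$ bits each. We write $W_S=(w_j)_{j\in S}$ and $[a:b]=\{a,\dots,b\}$. Logarithms are in base two. User $u_i$, $i\in\Zm$, \emph{holds} the messages in its \emph{window}
\[
A_i=[i:i+s-1].
\]

A code consists of sets $D_i\subseteq\Zm\setminus A_i$ of size $t$, an encoder that maps the messages to a codeword $x$ of $\kappa\ell$ bits, and decoders that estimate $W_{D_i}$ from $(x,W_{A_i})$. Put $C_i=A_i\cup D_i$. As in~\cite{LT}, the code is \emph{$\epsilon$-private} if
\begin{equation}\label{eq:priv}
I(w_j;x,W_{A_i})\le\epsilon\kappa\quad\text{for all }i\text{ and all }j\notin C_i.
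\end{equation}

A number $\ell$ is \emph{achievable} if it is the limit of the lengths of $\epsilon$-private codes whose error probabilities tend to zero. The infimum of the achievable numbers is $\ell^\star$, with $\ell^\star=\infty$ if there is none.

In~\cite{LT} a single parameter bounds both the leakage and the error probability. Our codes have zero error, so they are also valid under that definition. Our converse bounds assume vanishing error.

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $s\ge2$, $t\ge1$, $m\ge20st$ and $0\le\epsilon\le1/2$.
\begin{itemize}
\item For $\epsilon<1/s$,
\begin{equation}\label{eq:below}
\ell^\star\ge\frac{1-\epsilon}{2}\Big\lfloor\frac ms\Big\rfloor.
\end{equation}
\item For $\epsilon\ge1/s$, we have $\ell^\star\le4t$ and
\begin{equation}\label{eq:above}
\ell^\star-t=\Theta\bigg(\frac ts+\sqrt t+\sqrt{\frac{t\log\log(4t)}{s\epsilon}}\bigg).
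\end{equation}
The implied constants are absolute. The upper bounds are attained by zero-error binary vector linear codes.
\end{itemize}
\end{thm}

Without privacy, it suffices to send $t+1$ uncoded messages spaced $s$ apart, and $t$ transmissions are necessary. So~\eqref{eq:above} measures the cost of privacy. For $\epsilon=1/s$ and $s\ge\sqrt t$, this cost is $\Theta(\sqrt{t\log\log(4t)})$.

A scalar linear code reveals either all or nothing of a message. It therefore needs $\lfloor m/s\rfloor/2$ transmissions, by~\eqref{eq:below} with $\epsilon=0$. For $\epsilon\ge1/s$, vector linear codes beat every scalar linear code, including those of~\cite{LT}, by a factor that grows linearly in $m$. For $\epsilon<1/s$ and $t=1$, the codes of~\cite{LT} are optimal up to a factor $1/(1-\epsilon)$ and an additive $3/2$.

The terms in~\eqref{eq:above} arise as follows. A short code must make $t$ messages essentially public. A user who already holds $k$ of them must then receive exactly $k$ others. If $c$ is the largest such $k$, this costs at least of order $c+t/c$. The leakage bound forces $k$ to take many different values as the window moves around the circle. Delivering sets of that many different sizes takes of order $\log\log c$ transmissions per window, over about $c/(s\epsilon)$ windows. Optimizing over $c\le s$ gives~\eqref{eq:above}.

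\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sub:pre} collects the facts used by both converse bounds. The two cases of the theorem are proved in Sections~\ref{sub:below} and~\ref{sub:above}.

\subsection{Preliminaries}\label{sub:pre}

Let $\ell$ be achievable. Pass to a subsequence of codes on which the sets $D_i$ are fixed and all the following limits exist:
\begin{align*}
h_Q(S)&=\lim H(W_S\mid x,W_Q)/\kappa,\\
f_Q(S)&=\lim I(W_S;x\mid W_Q)/\kappa=|S\setminus Q|-h_Q(S).
\end{align*}
Both functions are nonnegative and monotone in $S$, and $h_Q$ is submodular. Such set functions are standard in secure index coding~\cite{LSAS}. We write $h_Q(S|S')=h_Q(S\cup S')-h_Q(S')$, and we omit $Q$ when it is empty. Note that $f(\Zm)\le\ell$.

Define the set of \emph{public} messages
\[
P=\{j:h(j)<1-\epsilon\}.
\]
By~\eqref{eq:priv}, $P\subseteq C_i$ for every $i$. Averaging $|P\setminus A_i|\le t$ over $i$ gives $|P|(1-s/m)\le t$. Since $m\ge20st$, it follows that $|P|\le t$.

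For $Q\in\{\emptyset,P\}$, Fano's inequality and~\eqref{eq:priv} give
\begin{align}
h_Q(D_i|A_i)&=0,\label{eq:dec}\\
h_Q(j|S)&\ge1-\epsilon\quad\text{if }S\subseteq C_i,\ j\notin C_i.\label{eq:hid}
\end{align}

We use the mimicking argument of~\cite{LTtight,LT} in the form
\begin{equation}\label{eq:mimic}
i\in D_{i+1}\iff i+s\in D_i.
\end{equation}
Indeed, if $i\in D_{i+1}$ then $A_i\subseteq C_{i+1}$, so $C_i\subseteq C_{i+1}$ by~\eqref{eq:dec} and~\eqref{eq:hid}. Both sets have size $s+t$, so they are equal and $i+s\in D_i$. The other direction is symmetric.

The next bound is proved in Appendix~\ref{app:pack}. It adapts the acyclic subgraph argument of~\cite{BBJK}, and takes the place of the rank bound in~\cite[Prop.~2]{LT}.

\begin{prop}\label{prop:pack}
If the windows $A_i$, $i\in J$, are pairwise disjoint and $Q\in\{\emptyset,P\}$, then
\[
f_Q(\Zm)\ge\sum_{i\in J}\Big(f_Q(A_i)+\tfrac12h_Q(D_i)\Big).
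\]
\end{prop}

If $|P|<t$, every $D_i$ has an element outside $P$, so $h(D_i)\ge1-\epsilon$. Proposition~\ref{prop:pack} then shows that
\begin{equation}\label{eq:dich}
|P|=t\quad\text{or}\quad\ell\ge\tfrac{1-\epsilon}{2}\lfloor m/s\rfloor.
\end{equation}
When $|P|=t$, every user whose window misses $P$ has $D_i=P$.

\subsection{Case $\epsilon<1/s$}\label{sub:below}

By~\eqref{eq:dich}, it suffices to rule out $|P|=t$. Suppose that $|P|=t$. Some element of $P$ is followed by $2s$ indices outside $P$, and we label it $0$. Then $D_1=\dots=D_{s+1}=P$.

By~\eqref{eq:mimic}, $s\in D_0$. Hence $h_P(s\,|\,[1:s-1])=0$ and $h_P(A_1)\le s-1$. On the other hand, for $j\in[1:s]$, applying~\eqref{eq:hid} to $u_{j+1}$ gives $h_P(j\,|\,[j+1:s])\ge1-\epsilon$. The chain rule yields $s(1-\epsilon)\le s-1$, that is, $\epsilon\ge1/s$. This contradiction proves~\eqref{eq:below}.

\subsection{Case $1/s\le\epsilon\le1/2$}\label{sub:above}

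Put
\[
\lambda=s\epsilon\ge1,\qquad\Phi=1+\frac{\log\log(4t)}{\lambda}.
\]
We must show that $\ell^\star-t=\Theta(t/s+\sqrt{t\Phi})$.

\subsubsection{Achievability}
Our codes work in \emph{layers}. A layer consists of one bit of each message, again denoted $w_j$, and the sender transmits sums of these bits over $\mathbb F_2$. User $u_i$ \emph{computes} $w_j$ in a layer if some sum of transmissions has $w_j$ as its only term outside $A_i$. A bit that the user neither holds nor computes is independent of what it sees. So the normalized leakage of a message is the fraction of layers in which the user computes it.

Components that involve disjoint sets of messages do not interact: a user computes a bit from their union exactly when it computes the bit from one of them. Each component cycles through its own list of layers, and $\kappa$ is a common multiple of the list lengths.

The following two constructions are given in Appendices~\ref{app:one} and~\ref{app:many}.

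\begin{prop}\label{prop:one}
There is a layered $(1/s)$-private code of length $4$ for one request. It involves only messages in an interval of size $3s+1$.
\end{prop}

\begin{prop}\label{prop:many}
There is an absolute constant $\eta>0$ with the following property. If $c$ is a power of two and $2\le c\le\eta\min\{s,\sqrt t\}$, then there is a layered $\epsilon$-private code for $t$ requests of length $t+O(t/c+c\Phi)$.
\end{prop}

Taking $t$ disjoint copies of the first code gives $\ell^\star\le4t$.

Let $c^*=\eta\min\{s,\sqrt{t/\Phi}\}$. If $c^*<2$, then $3t=O(t/s+\sqrt{t\Phi})$, so the bound $4t$ suffices. Otherwise, apply Proposition~\ref{prop:many} with the largest power of two $c\le c^*$. Then $t/c+c\Phi=O(t/s+\sqrt{t\Phi})$.

\subsubsection{Converse}
The expression inside $\Theta$ in~\eqref{eq:above} is at most $3t$, so we may assume $\ell\le4t$. Then~\eqref{eq:dich} forces $|P|=t$.

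Among $20t$ disjoint windows, at least $19t$ miss $P$. Proposition~\ref{prop:pack} with $Q=\emptyset$ gives $4t\ge19t\,h(P)/2$, so $h(P)\le1/2$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma:=f_P(\Zm)=f(\Zm)-t+h(P)\le\ell-t+\tfrac12.
\end{equation}
Define
\begin{gather*}
E_i=D_i\setminus P,\qquad k_i=|E_i|=|A_i\cap P|,\\
c=\max_ik_i,\qquad\rho_i=f_P(A_i)+\tfrac12h_P(E_i).
\end{gather*}
By Proposition~\ref{prop:pack}, $\sum\rho_i\le\Gamma$ over any family of disjoint windows.

\paragraph*{The first two terms}
By~\eqref{eq:dec}, $f_P(C_i)=f_P(A_i)+k_i$, so $\Gamma\ge c\ge1$. By~\eqref{eq:Gamma}, $\ell-t\ge\Gamma/2$, and it is enough to bound $\Gamma$ from below.

Take a window that misses $P$. The $\lfloor m/s\rfloor$ consecutive disjoint windows that follow it cover $P$, so at least $t/c$ of them have $E_i\ne\emptyset$. For each $j\notin P$, some window misses $P\cup\{j\}$, so $h_P(j)\ge1/2$ by~\eqref{eq:hid}. Thus $\rho_i\ge1/4$ whenever $E_i\neq\emptyset$. Since $c\le s$,
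\begin{equation}\label{eq:two}
\Gamma\ge\max\Big\{c,\frac{t}{4c}\Big\}\ge\max\Big\{\frac{\sqrt t}{2},\frac{t}{4s}\Big\}.
\end{equation}

\paragraph*{The third term}
If $c<2\lambda$, then~\eqref{eq:two} gives $\Gamma^2\ge t^{3/2}/(16\lambda)$, which is enough. Assume from now on that $c\ge2\lambda$. We need the following fact, proved in Appendix~\ref{app:sizes}.

\begin{prop}\label{prop:sizes}
Consider $M$ users with pairwise disjoint windows. Suppose that their sets $E_i$ have distinct sizes, and that the union of these sets has size at most $Z$, where $Z\ge1$. If $L$ is a positive integer with $(M/(8Z))^{2^L}\ge1/Z$, then one of these users has $h_P(E_i)\ge L/2$.
\end{prop}

To find such users, put
\[
\psi_i=s-h_P(A_i)=k_i+f_P(A_i).
\]
Then $\psi_i-\psi_{i+1}=h_P(i+s|A_i)-h_P(i|A_{i+1})$. By~\eqref{eq:dec}--\eqref{eq:mimic}, these two terms are both zero or both in $[1-\epsilon,1]$. Hence $|\psi_i-\psi_{i+1}|\le\epsilon$, and $|\psi_i-\psi_{i+s}|\le\lambda$.

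Consider $20t$ consecutive disjoint windows, the first of which has $k_i=c$. At most $t$ of them meet $P$, and at most $\Gamma\le4t$ have $f_P(A_i)>1$. Along these windows, $\psi$ therefore starts at $c$ or above, moves in steps of at most $\lambda$, and reaches a value of at most $1$.

Let $n=\lfloor c/(2\lambda)\rfloor\ge c/(4\lambda)$. For each $j\in[1:n]$, select one of these windows with $(2j-1)\lambda\le\psi_i\le2j\lambda$. The selected values of $\psi$ differ pairwise by at least $\lambda$. Put
\[
R=2\Gamma/n\ge4\lambda\ge4.
\]

At least $n/2$ selected windows have $\rho_i\le R$, and for these $k_i\le\psi_i\le k_i+R$. So each value of $k_i$ occurs among them at most $R/\lambda+1\le2R$ times. Keeping one window for each value leaves
\[
M\ge\frac{n}{4R}=\frac{\Gamma}{2R^2}
\]
users whose sets $E_i$ have distinct sizes and satisfy $h_P(E_i)\le2R$. The union $X$ of these sets satisfies
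\[
|X|=f_P(X)+h_P(X)\le\Gamma+\sum_ih_P(E_i)\le3\Gamma.
\]

Take $Z=3\Gamma$ and $L=\lfloor4R\rfloor+1$, so that $M/(8Z)\ge1/(48R^2)$. The conclusion of Proposition~\ref{prop:sizes} fails because $L/2>2R$. Hence $3\Gamma<(48R^2)^{2^L}$, and
\[
\log\log(3\Gamma)\le4R+1+\log\log(48R^2)\le6R.
\]
It follows that
\[
\Gamma=\frac{nR}{2}\ge\frac{c\log\log(3\Gamma)}{48\lambda}.
\]
Multiplying by $\Gamma\ge t/(4c)$ gives $\Gamma^2\ge t\log\log(3\Gamma)/(192\lambda)$. By~\eqref{eq:two}, $3\Gamma\ge\max\{3,\sqrt t\}$, so $\log\log(3\Gamma)=\Omega(\log\log(4t))$. This completes the proof of~\eqref{eq:above}.

\section{Conclusion}\label{sec:concl}

For circular side information with $m\ge20st$ and $\epsilon\le1/2$, private PICOD has a length bounded independently of $m$ exactly when $\epsilon\ge1/s$. In that range we found the cost of privacy up to a constant factor, for every number of requests. We have not determined the leading constant, the behavior as $\epsilon$ approaches one, or the optimum when $m<20st$.

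\appendices

\section{Proof of Proposition~\ref{prop:pack}}\label{app:pack}

Let $S$ be disjoint from $A_i$. By~\eqref{eq:dec}, $h_Q(S|A_i)\le h_Q(S|D_i\cap S)$. Hence
\begin{multline*}
f_Q(S\cup A_i)-f_Q(S)-f_Q(A_i)\\
=h_Q(S)-h_Q(S|A_i)\ge h_Q(D_i\cap S).
\end{multline*}
Start from the complement of $\bigcup_{i\in J}A_i$ and add the windows one at a time. If $S_i$ is the set present just before $A_i$ is added, then
\[
f_Q(\Zm)\ge\sum_{i\in J}\big(f_Q(A_i)+h_Q(D_i\cap S_i)\big).
\]
The reverse order gives the same bound with sets $S_i'$. Since $D_i\subseteq S_i\cup S_i'$, we have $h_Q(D_i\cap S_i)+h_Q(D_i\cap S'_i)\ge h_Q(D_i)$. Averaging the two bounds proves the claim.

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

The \emph{right terminal} at $p$ has $s$ layers. In layer $k\in[1:s]$ it sends
\[
w_{p+k}+w_{p+k+1}+\dots+w_{p+s}.
\]
A window that misses exactly one term misses the first or the last. For $k<s$, only $A_p$ misses just the last. So $u_p$ computes $w_{p+s}$ in every layer, and any other user computes at most $w_{p+k}$ in layer $k$. The leakage is at most $1/s$. The \emph{left terminal} at $p$ is the mirror image, and it delivers $w_{p-s}$ to $u_{p-s+1}$.

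Send $w_0$, both terminals at $0$, and $w_{-1}+w_1+w_{2s}$. The users who do not hold $w_0$ decode it. Users $u_0$ and $u_{1-s}$ are served by the terminals. The remaining users hold $w_{-1}$ and $w_1$, and they decode $w_{2s}$.

It remains to check that the fourth transmission reveals nothing else. Since $s\ge2$, any sum that uses it has a term in each of $[-s:-1]$, $[1:s]$ and $\{2s\}$. A window that misses only one term must meet two of these three sets. Such a window contains $-1$, $0$ and $1$, and the missing term is $w_{2s}$.

\section{Proof of Proposition~\ref{prop:many}}\label{app:many}

We first build a base code in which some users decode too few messages. We then add transmissions that give each of them exactly the missing number.

\subsection{Parameters}
Let $b$ be the largest power of two not exceeding $\max\{1,\min\{c,\lambda/2\}\}$. Put
\begin{gather*}
q=c/b\le1+4c/\lambda,\qquad N=\Big\lfloor\frac{t-3q-4}{c+1}\Big\rfloor,\\
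t_0=(c+1)N+3q+4.
\end{gather*}
Then $0\le t-t_0\le c$. We build a code for $t_0$ requests of length $t_0+O(N+c\Phi)$, inside an interval of at most $ts$ messages. Adding $t-t_0$ disjoint copies of the code of Proposition~\ref{prop:one} then finishes the proof.

The implied constants below do not depend on $\eta$. By choosing $\eta$ small, we may assume that $s/c$ and $N/c$ exceed any given constant.

Position $ns+j$, with $0\le j<s$, lies in \emph{column} $n$ and on \emph{track} $j$. Among the tracks in $[c+7:s-2]$, the multiples of three are \emph{free} tracks and the others are \emph{mask} tracks. There are at least $\sigma=\lceil s/2\rceil$ mask tracks. Any $\lfloor s/2\rfloor$ consecutive positions include at least $s/10$ free ones.

\emph{Cut} $i$ is the boundary between $u_i$ and $u_{i+1}$. It is \emph{clean} if, in every layer of the base code,
\begin{itemize}
\item none of $u_{i+1},\dots,u_{i+s}$ computes $w_i$, and
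\item none of $u_{i-s+1},\dots,u_i$ computes $w_{i+s}$.
\end{itemize}
A position is \emph{unused} if it occurs in no transmission of the base code.

\subsection{Ends}
A \emph{right end} has an \emph{anchor} $a$ on track $0$ and $b$ \emph{targets} in $[a+1:a+c]$. It delivers the targets to the users who hold the anchor. Fix $\sigma$ \emph{early masks}, on mask tracks in the column before that of $a$. A user who holds $a$ but misses a target holds all the early masks.

\paragraph*{Case $b\ge2$}
In each of $\sigma$ layers, assign distinct early masks $k(\tau)$ to the targets $\tau$, rotating the assignment cyclically from layer to layer. For each target send
\[
w_\tau+w_a+w_{k(\tau)}.
\]
Each mask occurs in a fraction $b/\sigma\le\epsilon$ of the layers. A user who holds $a$ computes every target that it misses.

A user who does not hold $a$ misses all the targets or all the masks. In the first case, flipping $w_a$ and all the targets leaves its view unchanged. In the second case, so does flipping $w_a$ and all the masks, or flipping a missed target together with its mask. Such a user therefore computes neither $w_a$ nor a target.

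\paragraph*{Case $b=1$}
Let $\tau$ be the target, and also fix $\sigma$ \emph{late masks}, on mask tracks in the column of $a$. There is one layer for each of the $2\sigma$ masks $k$. It sends
\begin{align*}
&w_k+w_a+w_\tau,&&w_k+w_{a+s-1}+w_{a+s}&&(k\text{ early}),\\
&w_a+w_\tau,&&w_k+w_{a+s-1}+w_{a+s}&&(k\text{ late}).
\end{align*}
Each mask occurs in a fraction $1/(2\sigma)\le\epsilon$ of the layers.

The bits $w_a,w_\tau$ always occur together, and so do $w_{a+s-1},w_{a+s}$. A user can compute one bit of such a pair only if it holds the other. This leaves four cases.
\begin{itemize}
\item A user who holds $a$ but not $\tau$ computes $w_\tau$ in every layer.
\item Users $u_{a+1},\dots,u_\tau$ hold $\tau$, $a+s-1$ and $a+s$. They compute $w_a$ in every layer.
\item User $u_a$ holds $a$, $\tau$, $a+s-1$ and the late masks. It computes $w_{a+s}$ in every layer.
\item Of the positions involved, $u_{a+s}$ holds only $a+s$. It computes nothing.
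\end{itemize}
So the target is delivered as before, and each of $u_a,\dots,u_\tau$ decodes one \emph{surplus} message.

In both cases, cut $a-s$ is clean if position $a-s$ is unused. For $b=1$, cuts $a-1$ and $\tau$ are clean if positions $a-1$ and $\tau+s$ are unused.

A \emph{left end} is the mirror image. Its anchor is on track $c+1$, and its targets are in the same column, on tracks in $[1:c]$. Its early masks are in that column and its late masks are in the preceding one, again on mask tracks.

\subsection{The Base Code}

\paragraph*{Strands}
For $\nu\in[1:q]$, strand $\nu$ uses the tracks $[(\nu-1)b+1:\nu b]$. The messages on these tracks in columns $3\nu+1,\dots,3\nu+N$ are sent uncoded. Those in column $3\nu$ are the targets of a left end. Those in column $3\nu+N+1$ are the targets of a right end.

Every window has exactly $b$ positions on these tracks. Leaving surplus messages aside, a user whose window lies strictly between the two anchors decodes $bN-b$ messages from the strand. A user who holds an anchor decodes $bN+b-b=bN$. Every other user holds none of the uncoded messages and decodes $bN$.

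\paragraph*{The outer strand}
Let $p_0=c+5$ and $p_1=p_0+(N+3q+3)s$. Send $w_{p_0},w_{p_0+s},\dots,w_{p_1}$ uncoded. Add the left terminal at $p_0$ and the right terminal at $p_1$ from Appendix~\ref{app:one}, and send
\[
w_{p_0+1}+w_{p_0+s+1},\qquad w_{p_1-1}+w_{p_1-s-1}.
\]
The users $u_i$ with $i$ in
\[
I_0=[p_0+s+2:p_1-2s-1]
\]
decode $N+3q+3$ messages from this component. All other users decode $N+3q+4$. The two cuts that bound $I_0$ are clean if $p_0+2s+1$ and $p_1-2s-1$ are unused.

Every user with a surplus message lies in $I_0$, and no user has two surplus messages. No window with index in $I_0$ meets a terminal.

\paragraph*{Hubs}
A \emph{hub} of size $d$ is a set $\{z,z+s,\dots,z+(d-1)s\}$ on track $c+3$. We send the $d-1$ sums of its consecutive messages. A user who holds one of its messages decodes the other $d-1$, and any other user computes none. Cuts $z-s$ and $z+(d-1)s$ are clean if positions $z-s$ and $z+ds$ are unused.

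The hub sizes come from splitting binary expansions into blocks of growing length. Write $c=2^K$, and set $e_0=0$ and
\[
e_j=\min\{K,\lfloor3e_{j-1}/2\rfloor+1\}.
\]
Let $r$ be the first index with $e_r=K$. Then $r\le K$ and $r=O(\log\log(4c))$. For $j\in[1:r]$, the sizes of \emph{level} $j$ are
\[
v\,2^{K-e_j},\qquad1\le v<2^{e_j-e_{j-1}}.
\]
Their sum is at most
\begin{equation}\label{eq:level}
c\,2^{e_j-2e_{j-1}-1}\le c\,2^{-e_{j-1}/2}\le c\,2^{-(j-1)/2}.
\end{equation}
Level $0$ consists of the size $c$. Note that $1$ is a size of level $r$. Every multiple of $2^{K-e_j}$ in $[0:c-1]$ is a sum of at most $j$ distinct sizes, at most one from each of the levels $1,\dots,j$.

Create $B$ hubs of each size, where $B$ is an absolute constant fixed below. By~\eqref{eq:level}, their total size is $O(c)$. Place them in columns $3q+2,\dots,N+2$, with an empty column between any two. They fit because $N/c$ is large.

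\paragraph*{Deficits}
Successive ends of the same orientation are three columns apart, and the remaining parts use their own tracks or columns. So the components above involve disjoint sets of messages, and all positions required to be unused are unused. Each user computes each message either in every layer or in at most a fraction $\epsilon$ of the layers.

The \emph{deficit} of a user is $t_0$ minus the number of messages that it decodes from the base code. The counts above give the following facts.
\begin{itemize}
\item The deficit is zero outside $I_0$, and lies in $[0:c+1]$ on $I_0$.
\item It changes only at the clean cuts listed above and their mirror images. Each column contains $O(1)$ of these cuts, whatever the value of $B$.
\item Call a user \emph{central} if its window lies in columns $3q+1,\dots,N+3$. A central user has deficit $c+2-d$ if it holds a message of a hub of size $d$, and $c+1$ otherwise.
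\end{itemize}

\subsection{Removing the Deficits}
Split $I_0$ into \emph{groups} of consecutive users. Split at all the cuts listed above, and at all cuts on three fixed free tracks near $s/6$, $s/2$ and $5s/6$. The latter cuts are clean, because their two positions are unused. Each group has constant deficit and at most $s/2$ users, and each column still contains $O(1)$ cuts.

The \emph{core} of a group $[i_1:i_2]$ is the set of positions held by all its users, namely
\[
[y:y']=[i_2:i_1+s-1].
\]
A user holds both $y$ and $y'$ exactly when it belongs to the group.

Write the deficit of each group as a sum of hub sizes. For a group of central users on a hub of size $d$ and level $j$, write it as $(c-d)+1+1$ and expand $c-d$. This takes at most $j+2$ terms. For any other group of central users, use the two sizes $c$ and $1$. For the remaining groups, use at most $r+1$ terms. No size occurs more than three times in one sum.

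Call two sets of positions \emph{close} if their distance is at most $2s$. Each core is close to $O(1)$ cores and $O(1)$ hubs, whatever the value of $B$. For a large enough constant $B$, we can therefore greedily assign to each group distinct hubs of the required sizes so that:
\begin{enumerate}
\item no hub is close to the core of a group to which it is assigned;
\item groups with close cores share no hub.
\end{enumerate}

For each group and each hub $H$ assigned to it, send in every layer the \emph{link}
\[
w_y+w_{y'}+w_v+w_{v'}+w_z,
\]
where $z\in H$. The \emph{pads} $v,v'$ are two free positions in the core. They are chosen distinct from all other pads and from the endpoints of all cores. This is possible because a core has at least $s/10$ free positions, of which only $O(r)=O(c)$ are taken. Each pad then occurs in exactly one transmission.

Every user in a group decodes all the hubs assigned to the group. By condition~1), it holds no message of these hubs, so it gains exactly its deficit.

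We claim that the links let no user compute any other new bit. Fix a user and a layer, and consider a sum of transmissions that has exactly one term outside the user's window.

The user holds a pad of every link in the sum, since otherwise both pads would be missing terms. By conditions~1) and~2), the hubs of these links are distinct. They are also disjoint from the user's window and from the cores of all these links.

Each base transmission has an even number of terms in any hub. So each link in the sum leaves an odd number of terms in its hub, and the user holds none of them. Hence the sum uses at most one link. If it uses none, the bit was already computed from the base code.

Suppose that it uses one link, with hub $H$ and core $[y:y']$. The single missing term lies in $H$. Removing the link and the transmissions of $H$ from the sum shows that the user can find $w_y+w_{y'}$ from the base code. The user holds a pad between $y$ and $y'$, so it holds at least one of $y,y'$. If it held only one, it would compute the other, contradicting the cleanness of cut $y$ or cut $y'-s$. So the user belongs to the group, and $H$ is one of its assigned hubs. This proves the claim.

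Every user now decodes exactly $t_0$ messages, and the code is $\epsilon$-private.

\subsection{Length}
The base code has $t_0$ uncoded transmissions and $O(c)$ others. The links are counted as follows.
\begin{itemize}
\item There are $O(q)$ groups with a non-central user. They use $O(qr)$ links.
\item The central groups that lie on no hub use $O(N)$ links.
\item A hub of size $d$ carries $O(d)$ groups. By~\eqref{eq:level}, all such groups together use $O\big(c\sum_{j\ge0}(j+2)2^{-j/2}\big)=O(c)$ links.
\end{itemize}
Since $qr\le r+4cr/\lambda=O(c\Phi)$, the length is $t_0+O(N+c\Phi)$.

\section{Proof of Proposition~\ref{prop:sizes}}\label{app:sizes}

The proof squares a density at each step, as in Szemer\'edi's cube lemma~\cite{Sz}. Let $X$ be the union of the sets $E_i$, and let $\mu=M/(8Z)$. The sizes are distinct, so $M\le Z+1$ and $\mu<1$.

We construct families of users $F_0\supseteq F_1\supseteq\dots\supseteq F_L$ and elements $z_1,\dots,z_L$ of $X$ such that
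\begin{gather*}
|F_j|\ge8Z\mu^{2^j},\qquad z_1,\dots,z_j\in E_i\ \text{ for all }i\in F_j,\\
h_P(z_j\,|\,z_1,\dots,z_{j-1})\ge1/2.
\end{gather*}
The chain rule then gives $h_P(E_i)\ge L/2$ for any $i$ in the nonempty family $F_L$.

Let $F_0$ consist of all $M$ users. Given $F_{j-1}$ with $j\le L$, put $M'=|F_{j-1}|$. Then $M'^2\ge64Z^2\mu^{2^j}\ge64Z$.

Let $Y$ be the set of elements of $X$ that are missing from at most one of the sets $E_i$, $i\in F_{j-1}$. With sums over $i\in F_{j-1}$, we have $\sum_i|Y\setminus E_i|\le Z$. The $M'$ integers $|E_i|-|Y|$ are distinct, so their absolute values sum to at least $(M'^2-1)/4$. Hence
\[
\sum_i|E_i\setminus Y|\ge\frac{M'^2-1}{4}-Z\ge\frac{M'^2}{8}.
\]
Some $z_j\in X\setminus Y$ therefore lies in at least $M'^2/(8Z)\ge8Z\mu^{2^j}$ of these sets. Let $F_j$ consist of the corresponding users.

Since $z_j\notin Y$, at least two users in $F_{j-1}$ have $z_j\notin E_i$. Their windows are disjoint and $z_j\notin P$, so one of them has $z_j\notin C_i$. That user has $z_1,\dots,z_{j-1}\in C_i$. By~\eqref{eq:hid}, $h_P(z_j\,|\,z_1,\dots,z_{j-1})\ge1-\epsilon\ge1/2$, which completes the step.

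\end{document}
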